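# A Short Proof of the Convexity Criteria for Non-homogeneous Quadratic Functions on the Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Ferreira, Németh and Zhu characterized the intrinsically convex quadratic functions on the hyperboloid model of the hyperbolic space. They also gave a necessary condition and a semidefinite sufficient condition. We derive these results from the definition of convexity, in every dimension, by differentiating a sum of four exponentials. When the quadratic part is the squared Euclidean norm and the dimension is at least two, we also evaluate the infimum that appears in their characterization.

**Keywords** Hyperbolic space · Convex function · Non-homogeneous quadratic function · Lorentz cone

## 1 Introduction

A function on a Riemannian manifold is convex when its restriction to each geodesic is convex. Deciding this property can take some work even for quadratic functions on spaces of constant curvature. On convex subsets of the sphere, homogeneous quadratic functions were treated in [3] and non-homogeneous ones in [1]. On the hyperbolic space, Ferreira, Németh and Zhu treated the homogeneous case in [4] and the non-homogeneous case in [5].

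The paper [5] has two theorems on the function $f(p)=p^\top Ap+b^\top p+c$. Its Theorem 3.1 gives a necessary condition and a semidefinite sufficient condition for convexity. Its Theorem 3.2 is the full characterization: $f$ is convex exactly when the last coordinate of $b$ is at least a threshold determined by $A$ and the other coordinates of $b$.

The proofs in [5], the only ones we know, start from the formula for the Riemannian Hessian and the second-order test of [4]. A change of variables, checked in both directions, transfers the test to pairs of vectors on the boundary of the Lorentz cone [5, Lemma 3.1]. The resulting inequality is extended to degenerate pairs and rewritten in coordinates [5, Propositions 3.3 and 3.6]. The sufficient condition needs a further series of estimates for quotients involving square roots.

The aim of this paper is to prove both theorems more simply. We write each geodesic as $e^tx+e^{-t}y$. The mixed term of $f$ along this curve is constant, so the convexity test can be read off directly. No Hessian formula, change-of-variable identities or degenerate pairs are needed. The characterization is this test divided by a positive number, and the sufficient condition follows from the inequality $2(\alpha^2+\beta^2)\ge(\alpha+\beta)^2$.

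The description of geodesics that we use is classical, see [6, Section 3.2]. The idea of testing convexity on two boundary vectors of the Lorentz cone is taken from [5]. Our contribution is the shorter derivation, together with the value of the threshold for $A=\mathrm I$ in dimension at least two.

The paper is organized as follows. Section 1.1 fixes the notation and Sect. 2 describes the geodesics. Section 3 proves the two theorems, numbered as in [5], and Sect. 4 contains closing comments.

### 1.1 Notation and Basic Results

Throughout, $n\ge1$. We write $\|\cdot\|_2$ for the Euclidean norm and for the operator norm it induces, $\mathrm I$ for the identity matrix, and $\mathbf e_{n+1}$ for the last canonical unit vector of $\mathbb R^{n+1}$. A vector $z\in\mathbb R^{n+1}$ and a symmetric matrix $A\in\mathbb R^{(n+1)\times(n+1)}$ are split as

$$
z=\begin{pmatrix}\bar z\\ z_{n+1}\end{pmatrix},\qquad
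A=\begin{pmatrix}\bar A&\bar a\\ \bar a^\top&\sigma\end{pmatrix},
\qquad \bar z,\bar a\in\mathbb R^n,\quad \bar A\in\mathbb R^{n\times n},\quad\sigma\in\mathbb R. \tag{1}
$$

For $\bar x,\bar y\in\mathbb R^n$, the notation $\bar x\nparallel\bar y$ means that neither vector is a nonnegative multiple of the other. By the equality case of the Cauchy–Schwarz inequality, this is equivalent to $\|\bar x\|_2\|\bar y\|_2>\bar x^\top\bar y$.

The Lorentz cone and its boundary are

$$
\mathscr L:=\{z\in\mathbb R^{n+1}: z_{n+1}\ge\|\bar z\|_2\},\qquad
\partial\mathscr L:=\{z\in\mathbb R^{n+1}: z_{n+1}=\|\bar z\|_2\}.
$$

The Cauchy–Schwarz inequality gives $z^\top w\ge0$ for all $z,w\in\mathscr L$.

## 2 Basic Results About the Hyperbolic Space

The material in this section is standard, see [2, Section 7.6] and [6, Section 3.2]. Put $\mathrm J:=\operatorname{diag}(1,\dots,1,-1)$ and $\langle x,y\rangle:=x^\top\mathrm Jy$. The hyperbolic space is

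$$
\mathbb H^n:=\{p\in\mathbb R^{n+1}:\langle p,p\rangle=-1,\ p_{n+1}>0\},
$$

with the metric induced by $\langle\cdot,\cdot\rangle$ on the tangent spaces $T_p\mathbb H^n=\{v:\langle p,v\rangle=0\}$. Every $p\in\mathbb H^n$ satisfies $p_{n+1}=\sqrt{1+\|\bar p\|_2^2}$, so $p\in\mathscr L$ and $p_{n+1}\ge1$.

A smooth curve $\gamma$ in $\mathbb H^n$ is a *geodesic* if its acceleration is orthogonal to the tangent space with respect to $\langle\cdot,\cdot\rangle$, that is, if $\gamma''=\kappa\gamma$ for some scalar function $\kappa$. After an affine change of parameter, every nonconstant geodesic segment is part of a unit-speed geodesic defined on $\mathbb R$. The next lemma parametrizes these geodesics by the set

$$
\mathscr N:=\{(x,y)\in\partial\mathscr L\times\partial\mathscr L:\ 2\langle x,y\rangle=-1\}.
$$

**Lemma 2.1** *The unit-speed geodesics $\gamma:\mathbb R\to\mathbb H^n$ are exactly the curves*

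$$
\gamma(t)=e^tx+e^{-t}y,\qquad (x,y)\in\mathscr N. \tag{2}
$$

*Proof* If $\gamma''=\kappa\gamma$, then differentiating $\langle\gamma,\gamma\rangle=-1$ twice gives $\kappa=\langle\gamma',\gamma'\rangle$. Hence the unit-speed geodesics are those solutions $\gamma(t)=e^tx+e^{-t}y$ of $\gamma''=\gamma$ that lie in $\mathbb H^n$. The function

$$
\langle\gamma(t),\gamma(t)\rangle=e^{2t}\langle x,x\rangle+2\langle x,y\rangle+e^{-2t}\langle y,y\rangle
$$

is identically $-1$ if and only if $\langle x,x\rangle=\langle y,y\rangle=0$ and $2\langle x,y\rangle=-1$. In that case $x_{n+1}$ and $y_{n+1}$ are nonzero, and $\gamma_{n+1}$ is positive on $\mathbb R$ if and only if both are positive. Together, these conditions say that $(x,y)\in\mathscr N$. ∎

## 3 Hyperbolically Convex Quadratic Functions

In this section, $A=A^\top\in\mathbb R^{(n+1)\times(n+1)}$, $b\in\mathbb R^{n+1}$, $c\in\mathbb R$, and $f:\mathbb H^n\to\mathbb R$ is given by

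$$
f(p)=p^\top Ap+b^\top p+c. \tag{3}
$$

**Definition 3.1** A function on $\mathbb H^n$ is *hyperbolically convex* if its composition with every geodesic segment is a convex function of one variable.

Both theorems rest on the following test. Up to a rescaling of $x$ and $y$, it is the equivalence of items (i) and (ii) in [5, Lemma 3.1].

**Lemma 3.1** *The function (3) is hyperbolically convex if and only if*

$$
D_{A,b}(x,y):=4x^\top Ax+4y^\top Ay+b^\top(x+y)\ge0,\qquad\forall\,(x,y)\in\mathscr N.
$$

*Proof* Along the geodesic (2),

$$
f(\gamma(t))=e^{2t}x^\top Ax+e^{-2t}y^\top Ay+e^tb^\top x+e^{-t}b^\top y+(2x^\top Ay+c).
$$

Thus $(f\circ\gamma)''(t)=D_{A,b}(e^tx,e^{-t}y)$. Necessity follows by taking $t=0$, and sufficiency follows because $(e^tx,e^{-t}y)\in\mathscr N$ for every $t$. ∎

We first deduce [5, Theorem 3.1].

**Theorem 3.1** *Let $f$ be given by (3).*

(i) *If $A\ne0$ and $f$ is hyperbolically convex, then so is $h(p)=p^\top p+(b^A)^\top p+c$, where $b^A:=b/\|A\|_2$.*

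(ii) *If $A-\lambda\mathrm I+\mu\mathrm J$ is positive semidefinite and $b+4\lambda\mathbf e_{n+1}\in\mathscr L$ for some $\lambda\ge0$ and $\mu\in\mathbb R$, then $f$ is hyperbolically convex.*

(iii) *If $b+4\mathbf e_{n+1}\in\mathscr L$, then $g(p)=p^\top p+b^\top p+c$ is hyperbolically convex.*

*Proof* In each item we apply Lemma 3.1.

Proof of item (i): Since $z^\top Az\le\|A\|_2\,z^\top z$ for all $z$, we have $D_{\mathrm I,b^A}\ge D_{A,b}/\|A\|_2\ge0$ on $\mathscr N$.

Proof of item (ii): For $z\in\partial\mathscr L$ we have $z^\top\mathrm Jz=0$, and so $z^\top Az\ge\lambda z^\top z=2\lambda z_{n+1}^2$. Let $(x,y)\in\mathscr N$. The point $p:=x+y$ lies in $\mathbb H^n$ by Lemma 2.1, so $p_{n+1}\ge1$ and $p\in\mathscr L$. Therefore,

$$
D_{A,b}(x,y)\ge8\lambda\,(x_{n+1}^2+y_{n+1}^2)+b^\top p
\ge4\lambda p_{n+1}^2+b^\top p
\ge(b+4\lambda\mathbf e_{n+1})^\top p\ge0.
$$

Proof of item (iii): Take $A=\mathrm I$, $\lambda=1$ and $\mu=0$ in item (ii). ∎

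Next we prove the characterization [5, Theorem 3.2].

**Theorem 3.2** *Let $f$ be given by (3). For $\bar x,\bar y\in\mathbb R^n$ with $\bar x\nparallel\bar y$, put*

$$
\psi(\bar x,\bar y):=
\frac{4(\bar x^\top\bar A\bar x+\bar y^\top\bar A\bar y)+8\bar a^\top(\|\bar x\|_2\bar x+\|\bar y\|_2\bar y)+4\sigma(\|\bar x\|_2^2+\|\bar y\|_2^2)}
{(\|\bar x\|_2+\|\bar y\|_2)\sqrt{2(\|\bar x\|_2\|\bar y\|_2-\bar x^\top\bar y)}}
+\frac{\bar b^\top(\bar x+\bar y)}{\|\bar x\|_2+\|\bar y\|_2},
$$

*and let $\varphi(\bar b,A):=\inf_{\bar x\nparallel\bar y}\psi(\bar x,\bar y)\in[-\infty,\infty)$. Then $f$ is hyperbolically convex if and only if*

$$
b_{n+1}+\varphi(\bar b,A)\ge0.
$$

*For $A=\mathrm I$, this condition reads $b_{n+1}+\varphi(\bar b)\ge0$, where*

$$
\varphi(\bar b):=\inf_{\bar x\nparallel\bar y}\left[
\frac{8(\|\bar x\|_2^2+\|\bar y\|_2^2)}
{(\|\bar x\|_2+\|\bar y\|_2)\sqrt{2(\|\bar x\|_2\|\bar y\|_2-\bar x^\top\bar y)}}
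+\frac{\bar b^\top(\bar x+\bar y)}{\|\bar x\|_2+\|\bar y\|_2}\right].
$$

*Proof* Identify $\bar x,\bar y$ with the points $x=(\bar x,\|\bar x\|_2)$ and $y=(\bar y,\|\bar y\|_2)$ of $\partial\mathscr L$. By (1), the first numerator in $\psi$ is $4x^\top Ax+4y^\top Ay$. The square root is $\sqrt{-2\langle x,y\rangle}$, which is positive exactly when $\bar x\nparallel\bar y$.

Multiplying $\bar x$ and $\bar y$ by the same positive number does not change $\psi$, so we may take the square root to be $1$. Thus $\varphi(\bar b,A)$ is the infimum of $\psi$ over $\mathscr N$, and on $\mathscr N$ we have

$$
b_{n+1}+\psi(\bar x,\bar y)=\frac{D_{A,b}(x,y)}{x_{n+1}+y_{n+1}}. \tag{4}
$$

The denominator is positive, so the first statement follows from Lemma 3.1. For the second, substitute $\bar A=\mathrm I$, $\bar a=0$ and $\sigma=1$. ∎

This completes the proofs of the two theorems. The same parametrization lets us compute $\varphi(\bar b)$, for which [5, Corollaries 3.10 and 3.11] give bounds.

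**Corollary 3.1** *Let $n\ge2$, and let $\tau\ge0$ be the unique real solution of $4\tau(1+\tau^2)=\|\bar b\|_2$. Then $\varphi(\bar b)=4(1-\tau^2)\sqrt{1+\tau^2}$. Consequently, $g(p)=p^\top p+b^\top p+c$ is hyperbolically convex if and only if*

$$
b_{n+1}\ge4(\tau^2-1)\sqrt{1+\tau^2}.
$$

*Proof* By Lemma 2.1, as $(x,y)$ runs over $\mathscr N$, the pair $(p,v):=(\gamma(0),\gamma'(0))=(x+y,x-y)$ runs over all $p\in\mathbb H^n$ and all unit vectors $v\in T_p\mathbb H^n$. For $A=\mathrm I$ and $(x,y)\in\mathscr N$,

$$
\psi(\bar x,\bar y)=\frac{8(x_{n+1}^2+y_{n+1}^2)+\bar b^\top\bar p}{p_{n+1}}
=\frac{4p_{n+1}^2+4v_{n+1}^2+\bar b^\top\bar p}{p_{n+1}}.
$$

Since $n\ge2$, at every $p$ there is a unit tangent vector with $v_{n+1}=0$: take for $\bar v$ a Euclidean unit vector orthogonal to $\bar p$. Moreover, for fixed $r=\|\bar p\|_2$, the least value of $\bar b^\top\bar p$ is $-r\|\bar b\|_2$. Hence $\varphi(\bar b)=\inf_{r\ge0}m(r)$, where

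$$
m(r):=4\sqrt{1+r^2}-\frac{r\|\bar b\|_2}{\sqrt{1+r^2}},\qquad
m'(r)=\frac{4r(1+r^2)-\|\bar b\|_2}{(1+r^2)^{3/2}}.
$$

The numerator of $m'$ is strictly increasing and vanishes at $\tau$. Therefore $\varphi(\bar b)=m(\tau)=4(1-\tau^2)\sqrt{1+\tau^2}$, and Theorem 3.2 gives the last statement. ∎

**Example 3.1** Let $n\ge2$ and $b_{n+1}=0$. By Corollary 3.1, $g$ is hyperbolically convex exactly when $\tau\le1$, that is, when $\|\bar b\|_2\le8$. Item (iii) of Theorem 3.1 covers the range $\|\bar b\|_2\le4$.

## 4 Final Remarks

Identity (4) explains the form of the characterization. It shows that

$$
b_{n+1}+\varphi(\bar b,A)=\inf_\gamma\frac{(f\circ\gamma)''(0)}{\gamma_{n+1}(0)},
$$

where $\gamma$ runs over the unit-speed geodesics. The coefficient $b_{n+1}$ splits off because $\gamma_{n+1}''=\gamma_{n+1}$. When this infimum is finite, it is the largest $s\in\mathbb R$ for which $p\mapsto f(p)-s\,p_{n+1}$ is hyperbolically convex. We have evaluated it only for $A=\mathrm I$ and $n\ge2$. For general $A$, the threshold is given as an infimum, as in [5].
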